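# The sharp contraction threshold of the `windowEM` algorithm at a fixed window proportion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `windowEM` algorithm of Wiuf and Rasmussen applies EM updates to $B$ data blocks on a circle and averages the last $w$ updates. Suppose the parameter space is closed and convex, and the block updates have Lipschitz constants with mean $\bar A$. We show that the algorithm converges geometrically to a unique population of block estimates if $\bar A<\kappa(B/w)$, where

$$\kappa(\beta)=\frac1\beta\,\inf_{p=1,2,\ldots}\big(\lfloor p\beta\rfloor+1\big)\log\Big(1+\frac1p\Big).$$

No larger constant depending only on $B/w$ has this property. The threshold equals one only for $w=B$ and $w=B/2$. At every other fixed ratio, and for large $w$, there are data for a Gaussian mixture on which standard EM is a contraction, while `windowEM` started from positive values stays away from the maximum likelihood estimate. The proof determines the best bound depending only on $B/w$ in the Shapiro–Diananda cyclic inequality, and the exact minimum of the corresponding cyclic product for all $B\ge w$.

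**Keywords:** EM algorithm, Contraction, Cyclic inequality, Rotation number

**MSC Classification:** 62F10, 26D15

**Contents**

1. Introduction
2. The algorithm and its thresholds
3. Cyclic sums and products
4. Examples
5. Convergence

Appendix A. Convexity

## 1 Introduction

We ask how far the contraction assumptions for the `windowEM` algorithm [10] can be weakened. The algorithm is a block version of the EM algorithm [2]. It visits $B$ blocks of data in cyclic order, and its current estimate is the average of the $w$ most recent block updates.

Wiuf and Rasmussen analyse the algorithm through the Lipschitz constants $A_k$ of the block updates. For finite $B$, they prove convergence under a condition on a recursion in the $A_k$, which depends on the order of the blocks [10, Theorem 9]. For $B=\infty$ and independent blocks, they show that the initial values are forgotten if $\mathbb E(A_k)\le1-\epsilon$ [10, Lemma 11].

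The finite counterpart of the latter condition is $\bar A<1$, where $\bar A$ is the mean of $A_1,\ldots,A_B$. It does not involve the order of the blocks. It also makes standard EM a contraction whenever the full update is the average of the block updates. We show that it is nevertheless not sufficient for `windowEM`, and we find the best replacement at each fixed window proportion. The resulting threshold $\kappa(B/w)$ is discontinuous:

- for $w=B$ and $w=B/2$ it is one, and at all other proportions it is smaller,
- for $w=B/m$, with $m\ge3$ an integer, it is $(1+1/m)\log2$,
- as $w/B$ decreases to $1/2$, it tends to $\log 2\approx0.693$.

Thus $w=B/2$, the main choice in the Gaussian mixture experiments of [10], is the only proportion below one at which $\bar A<1$ suffices for all $B$. Slightly larger proportions are among the worst.

The question reduces to minimising the cyclic sum

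$$\sum_{t=1}^B\frac{y_t}{y_{t-1}+\cdots+y_{t-w}}.$$

Shapiro [8] asked whether the minimum is $B/2$ for $w=2$. It is not in general, and Drinfeld [5] found the best constant valid for all $B$. Diananda [3, 4] introduced general $w$. He found cases in which the minimum is $B/w$, among them $B=2w$, and proved the lower bound $2(w+1)/w$ for $B>2(w+1)$. Sadov [6] proved the bound $B(2^{1/w}-1)>(B/w)\log2$. Recently, Sheremet [9] studied local stability of the constant vector and showed that $\log 2$ is the best factor valid for all $B$ and $w$, using a vector with two concentrated peaks.

These results leave the infimum at a given ratio $B/w$ open, except at the ratios one and two. For example, at $B=3w$ they give the lower bound $3\log 2$ as $w\to\infty$, whereas the correct value turns out to be $4\log2$. Theorem 6 gives the value at every ratio. It rests on Theorem 5, which gives the exact minimum of the corresponding cyclic product for every pair $(B,w)$. Some cases of Theorem 5 are elementary, and the lower bound when $w$ divides $B$ is implicit in [6]. To our knowledge, the general formula and Theorem 6 are new.

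Section 4 turns the extremal vectors into data sets on which `windowEM` fails, and Section 5 proves convergence below the threshold.

## 2 The algorithm and its thresholds

### 2.1 The setting

Let $1\le w\le B<\infty$, and let $\Theta\subseteq\mathbb R^d$ be non-empty, closed and convex. The update function of block $k$ is $f_k\colon\Theta\to\Theta$. We assume that, in some norm,

$$\|f_k(\theta)-f_k(\theta')\|\le A_k\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta,\quad k=1,\ldots,B,$$

with $A_k\ge0$, and we put $\bar A=\frac1B\sum_{k=1}^BA_k$. Anything indexed by the blocks is extended $B$-periodically to all integers.

Given $\theta_1,\ldots,\theta_w\in\Theta$, the algorithm of [10, Section 2.2] is

$$\theta_t=\frac1w\sum_{k=t-w+1}^tf_k(\theta_{k-1}),\qquad t\ge w+1.\tag{1}$$

We call it *globally convergent* if (1) has a $B$-periodic solution $\theta^*$ such that $\|\theta_t-\theta_t^*\|\to0$ for all initial values. In that case, $\theta_1^*,\ldots,\theta_B^*$ is the unique limiting population of block estimates.

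### 2.2 The thresholds

For integers $p\ge1$, let $h_p=\log(1+1/p)$. Define

$$\lambda(B,w)=\min_{1\le p\le w}\Big\lceil\frac{pB}w\Big\rceil h_p,$$

and, for $\beta\ge1$,

$$\Phi(\beta)=\inf_{p\ge1}\big(\lfloor p\beta\rfloor+1\big)h_p,\qquad\kappa(\beta)=\frac{\Phi(\beta)}\beta.\tag{2}$$

We will show that each of the two conditions

$$\bar A<\kappa(B/w),\tag{3}$$

$$\sum_{k=1}^B\log\Big(1+\frac{A_k}w\Big)<\lambda(B,w)\tag{4}$$

implies global convergence. The constant in (3) is optimal for each ratio $B/w$, and the constant in (4) is optimal for each pair $(B,w)$.

### 2.3 Special cases

The function $\Phi$ is a staircase whose steps accumulate at one and two.

**Lemma 1** *Let $\beta\ge1$ and $m=\lfloor\beta\rfloor$.*

*(i) If $\beta\in\{1,2\}$, then $\Phi(\beta)=\beta$.*

*(ii) If $m\in\{1,2\}$ and $m+\frac1{P+1}\le\beta<m+\frac1P$ for an integer $P\ge1$, then $\Phi(\beta)=(mP+1)h_P$.*

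*(iii) If $m\ge3$, then $\Phi(\beta)=(m+1)\log2$.*

*In (ii) and (iii), the infimum in (2) is attained and $\Phi(\beta)<\beta$.*

*Proof* With $z=1/(2p+1)$, we have $(2p+1)h_p=2(1+z^2/3+z^4/5+\cdots)$. Hence $h_p>2/(2p+1)$, and $(2p+1)h_p$ decreases to $2$. It follows that $(p+1)h_p=\frac12(2p+1)h_p+\frac12h_p$ decreases to $1$. This proves (i).

In (ii), the terms of (2) with $p\le P$ equal $(mp+1)h_p$, and the smallest is the one with $p=P$. For $p>P$, put $j=\lfloor p/(P+1)\rfloor+1\ge2$. Then $\lfloor p\beta\rfloor+1\ge mp+j$ and $p\le j(P+1)-1$. So the $p$th term exceeds

$$\frac{2(mp+j)}{2p+1}=m+\frac{2j-m}{2p+1}\ge m+\frac{2j-m}{2j(P+1)-1}\ge m+\frac{4-m}{4P+3},\tag{5}$$

where the last step uses that the fraction increases in $j$. The trapezoidal rule gives $h_P<\frac12\big(\frac1P+\frac1{P+1}\big)$, and therefore

$$(P+1)h_P<1+\frac1{2P},\qquad(2P+1)h_P<2+\frac1{2P(P+1)}.\tag{6}$$

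These bounds are at most the right side of (5) for $m=1$ and $m=2$, respectively, unless $m=P=1$. In that case, we use $2\log2<10/7$. This proves (ii). Also, (6) gives $\Phi(\beta)<m+\frac1{P+1}\le\beta$.

In (iii), the first term is $(m+1)\log2<m$. For $p\ge2$, we have $ph_p\ge\log2$ and $(3p+1)h_p>14/5>4\log2$. Hence the $p$th term is at least $(m-3)ph_p+(3p+1)h_p>(m+1)\log2$. □

Some rounded values are the following.

| $w/B$ | 1 | 3/4 | 11/20 | 1/2 | 2/5 | 1/3 | 1/4 | 1/10 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(B/w)$ | 1 | 0.912 | 0.762 | 1 | 0.832 | 0.924 | 0.866 | 0.762 |

## 3 Cyclic sums and products

Let $W$ be the $B\times B$ circulant matrix given by $(Wy)_t=y_{t-1}+\cdots+y_{t-w}$, and write $s=Wy$. A vector $y\in[0,\infty)^B$ is *admissible* if $s_t>0$ for all $t$. For such vectors, define

$$\Sigma_{B,w}(y)=\sum_{t=1}^B\frac{y_t}{s_t},\qquad\Lambda_{B,w}(y)=\sum_{t=1}^B\log\Big(1+\frac{y_t}{s_t}\Big).$$

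Both functions are invariant under scaling of $y$, and $\Lambda_{B,w}\le\Sigma_{B,w}$. Let $\sigma(B,w)$ be the infimum of $\Sigma_{B,w}$. By continuity, neither infimum changes if we restrict to positive vectors.

### 3.1 Clustered vectors

The extremal vectors consist of $q$ clusters, each within reach of the preceding $p$. For integers $p,q\ge1$, put

$$R=\min\Big\{\Big\lfloor\frac Bq\Big\rfloor,\;w+1-\Big\lceil\frac{pB}q\Big\rceil\Big\}.$$

If $R\ge1$, define the arcs

$$I_j=\lfloor jB/q\rfloor+\{1,\ldots,R\},\qquad j\in\mathbb Z.$$

They are disjoint, and $I_{j+q}=I_j+B$. If $p$, $q$ and $\beta=B/w$ are fixed with $q>p\beta$, then

$$\frac RB\to\min\Big\{\frac1q,\;\frac1\beta-\frac pq\Big\}>0\qquad\text{as }w\to\infty.\tag{7}$$

**Lemma 2** *Let $1\le L\le R$, and mark any $L$ positions in each of $I_0,\ldots,I_{q-1}$. There is an admissible vector $y$, supported on the $qL$ marked positions, such that $y_t/s_t\le e^{h_p/L}-1$ for all $t$.*

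*Proof* Let $r=e^{h_p/L}$. In each arc, give the marked positions the values $p(r^{l+1}-r^l)$, $l=0,\ldots,L-1$, from left to right. Each arc then has total mass $p(r^L-1)=1$.

A point of $I_j$ is at distance at most $\lceil pB/q\rceil+R-1\le w$ from any point of $I_{j-p}$. So the window preceding the marked position $t\in I_j$ with index $l$ contains $I_{j-p},\ldots,I_{j-1}$ and the earlier points of $I_j$. Hence $s_t\ge p+p(r^l-1)=pr^l$, and $y_t/s_t\le r-1$. Consecutive marked positions are at most $w$ apart, so $y$ is admissible. □

### 3.2 The cyclic product

We treat vectors with and without zero entries separately. A zero entry allows us to pass to a shorter circle. The argument uses a periodic orbit of a monotone circle map, and is related to the dismantling of cyclic graphs in [1].

**Lemma 3** *Assume $y$ is admissible and has a zero entry. Then there are integers $1\le p\le q<B$ with $p/q\le w/B$, and a positive vector $g\in\mathbb R^q$, such that $\Lambda_{q,p}(g)\le\Lambda_{B,w}(y)$.*

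*Proof* Scale $y$ to have sum one. Define $Y_t$, $t\in\mathbb Z$, by $Y_0=0$ and $Y_t-Y_{t-1}=y_t$, so that $Y_{t+B}=Y_t+1$. Define $G\colon\mathbb R\to\mathbb R$ by

$$G(v)=Y_{t-1-w}=Y_{t-1}-s_t\qquad\text{for }Y_{t-1}\le v<Y_t.$$

Then $G$ is non-decreasing, $G(v+1)=G(v)+1$ and $G(v)<v$. Integrating over each interval $[Y_{t-1},Y_t)$ gives

$$\Lambda_{B,w}(y)=\int_0^1\frac{dv}{v-G(v)}.\tag{8}$$

Since $y$ has a zero entry, the set $\{Y_t\}$ has fewer than $B$ points modulo one. The function $G$ maps this finite set into itself, so it has a cycle there, of some length $q<B$. List the real numbers that reduce to points of the cycle as $\cdots<u_0<u_1<\cdots$, with $u_{j+q}=u_j+1$.

As $G$ permutes the cycle and commutes with integer translations, it is an increasing bijection of $\{u_j\}$. Hence $G(u_j)=u_{j-p}$ for a fixed integer $p$, and $p\ge1$ because $G(v)<v$.

If $Y_t\in[Y_{t'-1},Y_{t'})$, then $t'-1\ge t$. Thus $G(Y_t)\ge Y_{t-w}$ for all $t$. Write $u_0=Y_t$ and apply $G$ a total of $B$ times. By monotonicity,

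$$u_{-pB}=G^B(u_0)\ge Y_{t-Bw}=u_0-w=u_{-qw}.$$

Therefore $pB\le qw$, and in particular $p\le q$.

Finally, $G(v)\ge u_{j-1-p}$ for $v\in[u_{j-1},u_j)$. The integrand in (8) has period one, so

$$\Lambda_{B,w}(y)\ge\sum_{j=1}^q\int_{u_{j-1}}^{u_j}\frac{dv}{v-u_{j-1-p}}=\sum_{j=1}^q\log\frac{u_j-u_{j-1-p}}{u_{j-1}-u_{j-1-p}}=\Lambda_{q,p}(g),$$

where $g_j=u_j-u_{j-1}$. □

The function $\Lambda_{B,w}$ is not convex in general, and we do not classify its critical points. The second-order condition alone shows that no positive local minimum improves on the constant vector.

**Lemma 4** *If a positive vector $y$ is a local minimum of $\Lambda_{B,w}$, then $\Lambda_{B,w}(y)\ge Bh_w$.*

*Proof* We have $\Lambda_{B,w}(y)=\sum_t\log((I+W)y)_t-\sum_t\log(Wy)_t$. Its second derivative at $y$ in any direction $z\in\mathbb R^B$ is non-negative, that is,

$$\sum_{t=1}^B\frac{((I+W)z)_t^2}{(s_t+y_t)^2}\le\sum_{t=1}^B\frac{(Wz)_t^2}{s_t^2}.\tag{9}$$

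If $Wz=0$, then (9) forces $z=0$. Hence $W$ is invertible, and $C=I+W^{-1}$ is a circulant matrix.

Let $D_v$ denote the diagonal matrix with diagonal $v$, and let $\|\cdot\|_2$ be the spectral norm. Substituting $z=W^{-1}D_s\xi$ in (9), for arbitrary $\xi\in\mathbb R^B$, gives

$$\|D_{s+y}^{-1}\,C\,D_s\|_2\le1.$$

By Lemma 11 in Appendix A, the left side is at least

$$\Big(\prod_{t=1}^B\frac{s_t}{s_t+y_t}\Big)^{1/B}\|C\|_2=e^{-\Lambda_{B,w}(y)/B}\,\|C\|_2.$$

The constant vector is an eigenvector of $C$ with eigenvalue $1+1/w$. So $\|C\|_2\ge e^{h_w}$, and the claim follows. □

**Theorem 5** *For all $1\le w\le B$, the minimum of $\Lambda_{B,w}$ over admissible vectors is $\lambda(B,w)$. Equivalently,*

$$\min_y\;\prod_{t=1}^B\frac{y_t+y_{t-1}+\cdots+y_{t-w}}{y_{t-1}+\cdots+y_{t-w}}=\min_{1\le p\le w}\Big(1+\frac1p\Big)^{\lceil pB/w\rceil}.$$

*Proof* For $p\le w$ and $q=\lceil pB/w\rceil$, we have $q\le B$ and $pB/q\le w$, so $R\ge1$. Lemma 2 with $L=1$ gives an admissible $y$ with $\Lambda_{B,w}(y)\le qh_p$. This proves the upper bound.

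Next we show that the minimum is attained. Since $s_{t+1}\le s_t(1+y_t/s_t)$, we have $\max_ts_t\le e^{\Lambda_{B,w}(y)}\min_ts_t$. If $y$ has sum one, then $\max_ts_t\ge w/B$. Hence the admissible vectors with sum one and $\Lambda_{B,w}\le K$ lie in the compact set

$$\Big\{y\ge0:\ \sum_{t=1}^By_t=1,\ \min_ts_t\ge e^{-K}w/B\Big\},$$

on which $\Lambda_{B,w}$ is continuous.

We prove the lower bound by induction on $B$. Let $y$ be a minimiser. If $y$ is positive, as it must be for $B=1$, then Lemma 4 gives $\Lambda_{B,w}(y)\ge Bh_w\ge\lambda(B,w)$.

Otherwise, take $p,q$ from Lemma 3, and note that $p\le qw/B<w$. By the induction hypothesis, there is $p'\le p$ such that

$$\Lambda_{B,w}(y)\ge\lambda(q,p)=\Big\lceil\frac{p'q}p\Big\rceil h_{p'}\ge\Big\lceil\frac{p'B}w\Big\rceil h_{p'}\ge\lambda(B,w).\qquad\square$$

### 3.3 The cyclic sum

The inequality $\Sigma_{B,w}\ge\Lambda_{B,w}$ loses a whole step of the staircase at ratios such as $B/w=3$. We recover this step by subdividing the entries and shortening the window.

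**Theorem 6** *For all $1\le w\le B$ and all admissible $y$,*

$$\sum_{t=1}^B\frac{y_t}{y_{t-1}+\cdots+y_{t-w}}\ge\Phi(B/w).$$

*For each rational $\beta\ge1$, we have $\sigma(\beta w,w)=\Phi(\beta)+O(1/w)$ as $w\to\infty$ with $\beta w$ an integer. The implied constant depends on $\beta$.*

*Proof* Choose an integer $N\ge2$ so large that $\delta=\max_ty_t/N<\min_ts_t$. Replace each $y_t$ by the $N$ consecutive entries

$$\tilde y_{t,l}=\min\{l\delta,y_t\}-\min\{(l-1)\delta,y_t\},\qquad l=1,\ldots,N.$$

They lie in $[0,\delta]$ and have sum $y_t$. With $\tau=(l-1)\delta$, the $wN$ entries preceding $\tilde y_{t,l}$ have sum

$$s_t+\min\{\tau,y_t\}-\min\{\tau,y_{t-w}\}.$$

This number lies between $s_t$ and $s_{t+1}$. If $\tilde y_{t,l}>0$, then $\tau<y_t$, and the number is at least $s_t$.

Dropping the most distant of the $wN$ entries lowers their sum by at most $\delta$. Hence $\tilde y$ is admissible for the pair $(BN,wN-1)$, and Theorem 5 gives

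$$\sum_{t=1}^B\frac{y_t}{s_t-\delta}\ge\Sigma_{BN,wN-1}(\tilde y)\ge\lambda(BN,wN-1).$$

For every $p\ge1$, the integer $\lceil pBN/(wN-1)\rceil$ is strictly larger than $pB/w$, so it is at least $\lfloor pB/w\rfloor+1$. Thus $\lambda(BN,wN-1)\ge\Phi(B/w)$. Letting $N\to\infty$ proves the inequality.

If $\beta\in\{1,2\}$, the constant vector gives equality by Lemma 1. Otherwise, let $p$ attain the infimum in (2), and put $q=\lfloor p\beta\rfloor+1$. For large $w$, Lemma 2 with $L=R$ and (7) give

$$\sigma(\beta w,w)\le qR\,(e^{h_p/R}-1)=qh_p+O(1/w)=\Phi(\beta)+O(1/w).\qquad\square$$

## 4 Examples

### 4.1 A symmetric Gaussian mixture

Consider the model $\frac12N(\theta,1)+\frac12N(-\theta,1)$, $\theta\in\mathbb R$, with the sign as latent variable. Let block $k$ consist of observations $x_{k1},\ldots,x_{kn}$. The conditional mean of the sign is $\tanh(\theta x)$, so the EM update is

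$$f_k(\theta)=\frac1n\sum_{i=1}^nx_{ki}\tanh(\theta x_{ki}).$$

We have $f_k(0)=0$ and $0\le f_k'(\theta)\le f_k'(0)$. The best Lipschitz constant is therefore

$$A_k=f_k'(0)=\frac1n\sum_{i=1}^nx_{ki}^2,$$

and $\bar A$ is the mean square of all observations.

Suppose $\bar A<1$. Then the standard EM update $\frac1B\sum_kf_k$ is a contraction with fixed point $0$. Moreover, the full log-likelihood satisfies

$$\ell(\theta)-\ell(0)=\sum_{k,i}\Big(\log\cosh(\theta x_{ki})-\frac{\theta^2}2\Big)\le\frac{nB\theta^2}2(\bar A-1),$$

so $0$ is the unique maximum likelihood estimate.

**Lemma 7** *In this model, assume there is an admissible $y$ such that $A_k>wy_k/s_k$ whenever $y_k>0$. Then*

$$\inf_{t\ge1}\theta_t>0\qquad\text{for all initial values }\theta_1,\ldots,\theta_w>0.\tag{10}$$

*In particular, `windowEM` is not globally convergent.*

*Proof* Since $f_k(0)=0$, $f_k'(0)=A_k$ and $f_k\ge0$ on $[0,\infty)$, every sufficiently small $\eta>0$ satisfies $f_k(\eta s_k/w)\ge\eta y_k$ for all $k$. Choose such an $\eta$ with $\theta_t\ge\eta s_{t+1}/w$ for $t=1,\ldots,w$. The $f_k$ are non-decreasing, so induction in (1) gives

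$$\theta_t\ge\frac1w\sum_{k=t-w+1}^t\eta y_k=\frac{\eta s_{t+1}}w,\qquad t\ge w+1.$$

This proves (10). The last claim follows because the zero sequence also solves (1). □

### 4.2 A small data set

Take $B=20$ and $n=1$. Let blocks $1,2,11,12$ contain the observation $2.2$, and let the other blocks contain $0$. Then $\bar A=0.968$, so standard EM converges to the maximum likelihood estimate. By Theorem 9 below, so does `windowEM` with $w=10$ or $w=20$, in any order of the blocks.

For $w=11$, apply Lemma 2 with $p=1$ and $q=L=R=2$. Since $2.2^2=4.84>11(\sqrt2-1)$, Lemma 7 applies. From any positive initial values, all block estimates stay bounded away from zero, and so does their average.

Here every product of $11$ consecutive $A_k$ is zero. Hence the product $A_k\cdots A_{k+w-1}$, suggested in [10, Section 5.4] as a Lipschitz constant for the update of a whole window, is not one in general.

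### 4.3 Sharpness

The next theorem shows that neither (3) nor (4) can be relaxed. For (3), even a random division of the data leaves a probability of failure that does not tend to zero.

**Theorem 8** *Consider the model of Section 4.1.*

*(i) For all $1\le w\le B$ and $\epsilon>0$, there are data with $\sum_k\log(1+A_k/w)<\lambda(B,w)+\epsilon$ for which (10) holds.*

*(ii) Let $\beta\ge1$ be rational and $c>\kappa(\beta)$. There are $w_0$ and $\epsilon>0$ with the following property. Whenever $w\ge w_0$, $B=\beta w$ is an integer and $n\ge1$, there are $nB$ observations with mean square $c$ such that (10) holds with probability at least $\epsilon$ under a uniformly random division into $B$ blocks of size $n$.*

*If $\beta\notin\{1,2\}$, then $c$ can be chosen smaller than one.*

*Proof* For (i), let $y$ be a minimiser in Theorem 5. Choose data with $A_k=(1+\delta)wy_k/s_k$ for small $\delta>0$, and apply Lemma 7.

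For (ii), choose $p$ such that $q=\lfloor p\beta\rfloor+1$ satisfies $qh_p<c\beta$. Then choose $L$ with

$$qL\,(e^{h_p/L}-1)<c\beta.\tag{11}$$

By (7), we have $R\ge L$ for large $w$. Let $qL$ of the observations equal $\sqrt{cnB/(qL)}$, and let the others equal zero. Their mean square is $c$.

Suppose the non-zero observations fall in distinct blocks, $L$ of them in each arc $I_0,\ldots,I_{q-1}$. By (11), these blocks have

$$A_k=\frac{cB}{qL}>w\,(e^{h_p/L}-1).$$

Lemmas 2 and 7 then give (10). The probability of this event is

$$\binom RL^qn^{qL}\Big/\binom{nB}{qL}\ge\Big(\frac R{LB}\Big)^{qL},$$

which is bounded away from zero by (7). The final claim follows from Lemma 1. □

These are worst-case data sets, not typical samples from the model, and the probability $\epsilon$ can be very small.

## 5 Convergence

### 5.1 Convergence below the thresholds

We return to the general setting of Section 2.1.

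**Theorem 9** *If (3) or (4) holds, then `windowEM` is globally convergent at a geometric rate. Under (3),*

$$\|\theta_t-\theta_t^*\|=O(r^{t/w})\qquad\text{for every }r>\bar A/\kappa(B/w).$$

*Proof* All the assumed inequalities are strict, so we can increase the $A_k$ slightly and assume they are positive. The matrix $D_AW/w$ is then non-negative and irreducible. By the Perron–Frobenius theorem, it has an eigenvalue $\rho>0$ with a positive eigenvector $y$. That is,

$$A_ks_k=\rho\,w\,y_k,\qquad k=1,\ldots,B.\tag{12}$$

By Theorem 6,

$$\bar A=\rho\,\frac wB\,\Sigma_{B,w}(y)\ge\rho\,\kappa(B/w).$$

Thus (3) gives $\rho\le\bar A/\kappa(B/w)<1$. If $\rho\ge1$, then (12) and Theorem 5 give $\sum_k\log(1+A_k/w)\ge\Lambda_{B,w}(y)\ge\lambda(B,w)$. Thus (4) also gives $\rho<1$.

For two solutions of (1), put $d_t=\|\theta_t-\theta_t'\|/s_{t+1}$. By (12), for $t\ge w+1$,

$$d_t\le\frac1{ws_{t+1}}\sum_{k=t-w+1}^tA_ks_kd_{k-1}=\frac\rho{s_{t+1}}\sum_{k=t-w+1}^ty_kd_{k-1}\le\rho\max\{d_{t-w},\ldots,d_{t-1}\}.$$

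By induction,

$$d_t\le\rho^{\lceil t/w\rceil-1}\max\{d_1,\ldots,d_w\}.\tag{13}$$

Since $B\ge w$, the epoch map $(\theta_1,\ldots,\theta_w)\mapsto(\theta_{B+1},\ldots,\theta_{B+w})$ is a contraction of $\Theta^w$ in the norm $\max_{1\le t\le w}\|\theta_t\|/s_{t+1}$. As $\Theta$ is closed, this map has a unique fixed point, which generates a $B$-periodic solution $\theta^*$. Applying (13) with $\theta'=\theta^*$ completes the proof. □

### 5.2 The optimal constants

**Corollary 10** *Let $\beta\ge1$ be rational. In the setting of Section 2.1, $\kappa(\beta)$ is the largest number $c$ such that $\bar A<c$ implies global convergence for all $B,w$ with $B/w=\beta$. It equals one if and only if $\beta\in\{1,2\}$. For each pair $(B,w)$, the number $\lambda(B,w)$ is the largest constant that can be used in (4).*

*Proof* Combine Theorems 8 and 9 with Lemma 1. □

For a single pair $(B,w)$, the best bound on $\bar A$ can exceed $\kappa(B/w)$. Lemma 7 and the proof of Theorem 9 show that it is exactly $w\sigma(B,w)/B$. We do not evaluate this number in general. By Theorem 6, it is at least $\kappa(B/w)$, and at a fixed ratio the difference is $O(1/w)$.

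For $w=2$, the condition $\bar A<1$ is therefore sufficient exactly when Shapiro's inequality holds. This is known to be the case for even $B\le12$ and odd $B\le23$, and for no other $B$; see the account in [6].

## Appendix A Convexity

Convexity of the spectral norm under exponential diagonal scaling is known from control theory [7]. We prove the form needed here and combine it with cyclic symmetry.

**Lemma 11** *Let $C$ be a non-zero real circulant $B\times B$ matrix, and let $a,b\in\mathbb R^B$ be positive vectors. Then*

$$\|D_aCD_b\|_2\ge\Big(\prod_{t=1}^Ba_tb_t\Big)^{1/B}\|C\|_2.$$

*Proof* Let $X$ be a real matrix and let $E,F$ be positive diagonal matrices. The matrix

$$(E^{-1}XF^{-1})^\top(EXF)=F^{-1}X^\top XF$$

has spectral radius $\|X\|_2^2$. Hence $\|X\|_2^2\le\|E^{-1}XF^{-1}\|_2\,\|EXF\|_2$. It follows that the continuous function

$$H(\alpha,\gamma)=\log\|e^{D_\alpha}Ce^{D_\gamma}\|_2,\qquad\alpha,\gamma\in\mathbb R^B,$$

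is midpoint convex, and therefore convex.

As $C$ is circulant, $H$ is unchanged when $\alpha$ and $\gamma$ undergo the same cyclic shift. The average of the $B$ shifts of $(\alpha,\gamma)$ is the pair of constant vectors whose entries are the means $\bar\alpha$ and $\bar\gamma$. Jensen's inequality gives

$$H(\alpha,\gamma)\ge\bar\alpha+\bar\gamma+\log\|C\|_2.$$

Take $\alpha_t=\log a_t$ and $\gamma_t=\log b_t$. □
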